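# UNDECIDABILITY OF UNIFORM INFORMATION COMPOSITION FOR SELECTED VIEWS OF A MEMORYLESS SOURCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A block of letters is drawn independently from a known finite source, and each view is compressed letter by letter. We ask whether small information loss in every view forces small joint loss in a selected set of views, uniformly over block lengths and finite tasks. Losses are measured in total, without dividing by the block length. We prove that this question is undecidable, already for rational sources with seven views of which two are selected. From a two-counter machine we construct a source that has a linear loss bound at every fixed block length. If the machine accepts, one coefficient serves all lengths. If it rejects, then for some $\beta>0$ and all large $n$ there is a task on $n$ letters with local loss at most $n^{-\beta}$ and joint loss at least $n^{\beta}$. The construction also shows that implication from five approximate Markov conditions on one message is undecidable for known memoryless sources. The upper bound comes from moving an auxiliary channel continuously through the views. When every view is selected, the question has an elementary answer, which we give.

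## 1 INTRODUCTION

Consider several long observations that are compressed symbol by symbol. Some of the compressed observations will be combined to predict a label. We can monitor how much label information each encoder discards, and we want these measurements to control the loss of the combination.

Anonymous (2026) solves this problem for one draw from a finite source when all views are combined. A rank test decides whether zero losses compose, and a depth computable in polynomial time gives the sharp exponent. The constants depend on the source. Blocks of $n$ letters form a different source for each $n$, so that theory supplies no guarantee that is uniform in the length of the data.

Information theory usually obtains such guarantees by tensorization, which reduces an inequality for all block lengths to a condition on one letter. Composition looks like a favorable case. The source is known and memoryless, and the only unknown is the task kernel. Each loss is convex in that kernel, and zero loss is a linear equation.

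We show that no computable criterion exists once the predictor may use a subset of the views. The obstruction is absent at every fixed length, where all our sources satisfy a linear bound. What cannot be decided is whether its coefficient stays bounded.

The proof represents a computation as a path of vectors. An accepting path becomes a family of auxiliary channels, and differentiating mutual information along it proves a bound for every task. A rejecting computation becomes a tensor, which defines a label that the selected views detect far better than the local losses do.

## 2 RELATED WORK AND PRECISE COMPARISON

The losses and the quantification over all finite tasks come from Anonymous (2026). We change that model in two ways: the source is a memoryless block, and the joint loss may concern a subset of the views. Our proofs do not use its theorems.

Comparisons involving one message and a memoryless source go back to Körner & Marton (1977). They underlie the entropy characterization problem (Csiszár & Körner, 2011). The less-noisy order tensorizes, as do strong data-processing and Brascamp–Lieb-type inequalities (Beigi & Gohari, 2015; Liu et al., 2018). Corollary 4 shows that no algorithmic criterion extends to a sum of five conditional informations.

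Kenig & Suciu (2022) ask when exact conditional-independence implications have linear relaxations. Exact implication over all distributions is undecidable (Li, 2023; Kühne & Yashfe, 2022), and Yashfe (2025) proves the almost-entropic counterpart. Recent preprints treat unconditional information inequalities (arXiv:2612.24918; arXiv:2612.33121) and relaxation factors (arXiv:2612.24922). In those problems the joint law of many variables is unknown, and independence is a nonlinear constraint on it. Here the law of everything except the label is given, and every premise is linear in the unknown kernel. We know of no earlier undecidability result for this class. Our reduction does not use theirs.

Several ingredients have established origins.

- Auxiliary receivers were used for converse proofs by Gohari & Nair (2022).
- Our derivative formula and random-order chain rule are of the kind used in area theorems (Méasson et al., 2009).
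- Lemma B.1 uses the convexity criterion for the less-noisy order (van Dijk, 1997). It is a vector version of an extremal property of the binary symmetric channel (Roozbehani & Polyanskiy, 2019).
- The coupling in Appendix C follows the sequential method of Marton (1996).
- Ambainis & Watrous (2002) store counters in irrational rotations. The treatment of undirected computation steps goes back to Post (1947).

## 3 BLOCK MODEL AND THE COMPOSITION CONSTANT

Let $X=(X_1,\dots,X_v)$ have a known finite law. Fix deterministic encoders $Z_i=f_i(X_i)$ and a set $J$ of selected views. A superscript $n$ denotes $n$ independent letters, with encoders applied to each letter. A task is a finite label with an arbitrary kernel $P(Y\mid X^n)$. Using natural logarithms, put

$$\delta_i=I(Y;X_i^n\mid Z_i^n),\qquad \delta=\sum_{i=1}^v\delta_i,\qquad \Delta=I(Y;X_J^n\mid Z_J^n). \tag{1}$$

Let $C_n$ be the least constant such that $\Delta\le C_n\delta$ for all tasks on $n$ letters, or $\infty$ if there is none. Set $C_*=\sup_nC_n$. The system **composes uniformly** if $\delta\to0$ forces $\Delta\to0$ along every sequence of block lengths and tasks.

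**Proposition 1 (linear or unbounded).** For $u>0$, the supremum of $\Delta$ over all lengths and tasks with $\delta\le u$ equals $C_*u$. Hence the system composes uniformly exactly when $C_*<\infty$.

Fractional exponents therefore disappear once the length is unrestricted.

**Proposition 2 (selecting every view).** Suppose that neither $Z_J$ nor any single view determines $X_J$. Then a binary task on $v+1$ letters has $\delta=0<\Delta$. When $J$ contains every view, $C_*<\infty$ exactly when $Z_J$ or some single view determines $X$.

For example, the eight-atom system of Anonymous (2026) has exponent $3/4$ on one letter and fails exact composition on three. Appendix A proves both propositions.

## 4 UNDECIDABILITY

A deterministic two-counter machine starts with both counters zero. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There are two halting states, accept and reject.

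**Theorem 3 (undecidability of uniform composition).** There is an algorithm that converts such a machine into a rational seven-view source with deterministic encoders and $J=\{5,6\}$. The resulting system has the following properties.

(a) For every machine, each $C_n$ is finite and $C_n=O(8^n)$.

(b) If the machine accepts, then $C_*<\infty$.

(c) If the machine rejects, then $C_n$ grows exponentially. Balanced binary tasks with posteriors in $[1/4,3/4]$ witness this growth. Moreover, for some $\beta>0$ and every sufficiently large $n$, a finite task on $n$ letters satisfies

$$\delta\le n^{-\beta},\qquad \Delta\ge n^{\beta}. \tag{2}$$

Consequently, no algorithm decides whether a rational seven-view system with two selected views composes uniformly.

The last assertion follows because no algorithm that always halts separates accepting machines from rejecting machines. This is the usual diagonal argument combined with the simulation of Turing machines by two counters (Minsky, 1967). By (c), the existence of a uniform linear bound remains undecidable for balanced binary tasks with posteriors in $[1/4,3/4]$.

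The selected views are two shares of one bit. The proof does not use their local losses, so it also gives the following statement.

**Corollary 4 (five Markov premises).** The following problem is undecidable. The input is a rational law of finite variables $(U_1,V_1,\dots,U_5,V_5,T)$, with $T$ binary. The question is whether

$$\sum_{i=1}^5 I(Y;U_i^n\mid V_i^n)\to0\quad\Longrightarrow\quad I(Y;T^n)\to0$$

holds along every sequence of block lengths and finite messages $Y$.

Sections 5 and 6 state the tools. Appendix E combines them.

## 5 A UNIFORM BOUND FROM A PATH OF PROBES

Write $Q[x]=x^\top Qx$. Let $S$ be uniform on $\{\pm1\}^d$. A **linear view** has finitely many rows $r_l\in\mathbb R^d$ with $\|r_l\|_1\le1/2$, and positive probabilities $p_l$. It draws $l$ independently of $S$ and outputs $(l,\sigma)$, where

$$P(\sigma\mid S,l)=\frac{1+\sigma\langle r_l,S\rangle}{2},\qquad \sigma=\pm1.$$

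Each row is either kept or dropped. The encoder always retains $l$, and it deletes $\sigma$ for dropped rows. Define

$$A=\sum_l p_lr_lr_l^\top,\qquad D=\sum_{l\text{ dropped}}p_lr_lr_l^\top. \tag{3}$$

The **probe** $T_w$ is the binary channel with the single row $w$. An observation is **fresh** if its channel noise is independent of $(Y,S^n)$.

Call $w$ **interior** to a view if $ww^\top\preceq\lambda A$ for some $\lambda<1$. A **probe path** is a sequence $w_0,\dots,w_L=0$ with $\|w_k\|_1\le1/4$ and the following property. For each $k<L$, some view has both $w_k$ and $w_{k+1}$ interior, and $w_{k+1}-w_k$ lies in the range of its matrix $D$.

**Theorem 5 (path bound).** Suppose that finitely many linear views admit a probe path from $w_0$. There is a constant $C$ such that, for every $n$ and every finite $Y$, fresh observations satisfy

$$I(Y;T_{w_0}^n)\le C\sum_iI(Y;X_i^n\mid Z_i^n). \tag{4}$$

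The proof differentiates the information in the probe along the path. The local loss controls the derivative in the direction of motion, up to a square-root error. Strengthening the probe slightly as it moves absorbs this error. Appendix B gives the details.

A task in (1) may also depend on the channel noise. The next lemma, proved in Appendix C, charges that dependence linearly.

**Lemma 6 (changing the noise).** Let $K$ be a finite channel from $S$ whose output law $m$ is strictly positive. Fix $0<\gamma<1$ and put $K'=(1-\gamma)K+\gamma m$. Suppose $(S^n,W^n)$ is memoryless with channel $K$, and $(S^n,W'^n)$ is memoryless with channel $K'$. For every encoder $f$ and every finite $Y$,

$$I(Y;W'^n\mid f(W')^n)\le I(Y;W^n\mid f(W)^n)+C\big[I(Y;W^n\mid S^n)+I(Y;W'^n\mid S^n)\big], \tag{5}$$

where $C$ depends only on $m$ and $\gamma$.

## 6 COUNTER MACHINES WITH IMPRECISE COMPARISONS

Theorem 5 needs strict inequalities at the steps that a computation takes. The counterexample needs strict inequalities at the steps that it cannot take. A gap remains between these two conditions, and the simulation must tolerate it.

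Put $\zeta=(3+4i)/5$. A **comparison system** is a finite graph of control states with integer registers $\nu\in\mathbb Z^r$. Each edge is oriented and has one of two types.

- A **shift** adds a fixed integer vector to $\nu$.
- A **test** $[a\prec b]$ leaves $\nu$ unchanged. Here $a$ and $b$ are moduli of Laurent polynomials in $\zeta^{\nu_1},\dots,\zeta^{\nu_r}$ with coefficients in $\mathbb Q(i)$.

A test is **sure** at $\nu$ if $b>2a$, and **possible** if $b\ge a$. Shifts are always sure and possible. A configuration is a control state together with register values. Configuration edges may be traversed in either direction.

**Proposition 7 (robust simulation).** From a two-counter machine one can compute a comparison system, a start configuration, and an accepting control state with the following properties. If the machine accepts, sure edges connect the start to the accepting state. If it rejects, the component of the start under possible edges is finite and avoids the accepting state.

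The system tests a counter $c$ for zero by comparing $|\zeta^c-1|$ with a small reference value $|\zeta^K-1|$. As the computation grows, it searches for a better reference and certifies it using the old one. Appendix D shows that this remains sound in both directions.

## 7 LIMITATIONS

Theorem 3 concerns total losses. We do not determine whether the per-letter implication $\delta=o(n)\Rightarrow\Delta=o(n)$ is decidable. We also leave open the decidability of exact composition at all lengths. For machines that never halt, only part (a) is asserted.

The number of views is fixed, but their alphabets grow with the machine. We do not know whether fewer than five premises suffice. The theorem excludes a general algorithm and leaves room for criteria on particular source families.

## AI ASSISTANCE STATEMENT

An AI system developed and wrote this paper. No claim depends on numerical computation. The proofs have not been checked by a human.

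## A PROOFS OF THE ELEMENTARY PROPOSITIONS

**Proposition 1.** Taking $k$ independent copies of a task on disjoint blocks multiplies every loss by $k$. Now thin the label by replacing it with a blank with probability $1-p$, using an independent coin. This multiplies every loss by $p$. The product $kp$ can be any positive number, so the attainable pairs $(\delta,\Delta)$ are closed under positive scaling. The formula follows. □

**Proposition 2.** For each $i$, choose a function $g_i$ of $X_J$ that $X_i$ does not determine, and set $h_i=g_i-\mathbb E[g_i\mid X_i]$. Then $\mathbb E[h_i\mid X_i]=0$. Also $\mathbb E[h_i\mid X_J]\not\equiv0$, because $\mathbb E[h_ig_i]>0$. Choose a nonzero function $h_0$ of $X_J$ with $\mathbb E[h_0\mid Z_J]=0$.

On letters $X^{(0)},\dots,X^{(v)}$, let $Y=\pm1$ have conditional mean $\theta\prod_ih_i(X^{(i)})$ for small $\theta>0$. Its mean given any $X_i^{v+1}$, or given $Z_J^{v+1}$, is zero. Its mean given $X_J^{v+1}$ is not identically zero. Thus $\delta=0<\Delta$.

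Finally, suppose every view is selected. If $Z_J$ determines $X$, then $\Delta=0$. If $X_i$ determines $X$, then $\Delta\le I(Y;X^n\mid Z_i^n)=\delta_i$. □

## B PROOF OF THE PATH BOUND

All observations in this appendix are fresh, with mutually independent noises. Subscripts $s,t$ index letters, and $-t$ denotes all letters except $t$. Put

$$\psi(x)=\tfrac{1+x}{2}\log(1+x)+\tfrac{1-x}{2}\log(1-x).$$

A sign with mean $x$ has entropy $\log2-\psi(x)$. We have $\psi'=\operatorname{artanh}$, $\psi''(x)=(1-x^2)^{-1}$, and $\psi(x)\ge x^2/2$.

### B.1 Comparing a probe with an erased view

**Lemma B.1.** Suppose $\|w\|_1\le1/2$ and $ww^\top\preceq(1-\gamma)A$ for a linear view $X$. Let $\widetilde X$ be $X$ erased independently with probability $\gamma$. For every joint law of a finite variable $U$ and $S$, including nonuniform laws of $S$,

$$I(U;T_w)\le I(U;\widetilde X).$$

*Proof.* Put $q_l=(1-\gamma)p_l$ and $\Psi(\xi)=\sum_lq_l\psi(\langle r_l,\xi\rangle)$. With $\xi_U=\mathbb E[S\mid U]$,

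$$I(U;\widetilde X)=\mathbb E\Psi(\xi_U)-\Psi(\mathbb E\xi_U).$$

The same formula holds for the probe with $\psi(\langle w,\cdot\rangle)$ in place of $\Psi$. It suffices to show that $\Psi-\psi(\langle w,\cdot\rangle)$ is convex on $[-1,1]^d$.

The matrix hypothesis gives a representation $w=\sum_lq_lc_lr_l$ with $\sum_lq_lc_l^2\le1$. Write $x_l=\langle r_l,\xi\rangle$. Cauchy–Schwarz gives

$$\langle w,h\rangle^2\le\Big(\sum_lq_lc_l^2(1-x_l^2)\Big)\sum_l\frac{q_l\langle r_l,h\rangle^2}{1-x_l^2}.$$

Since $\sum_lq_l\le1$, it also gives $\sum_lq_lc_l^2x_l^2\ge\langle w,\xi\rangle^2$. The first factor is therefore at most $1-\langle w,\xi\rangle^2$. This is the required inequality between Hessians. □

### B.2 The local loss controls leave-one-out posteriors

Define $\xi_t^w=\mathbb E[S_t\mid Y,(T_w)_{-t}]$.

**Lemma B.2.** Under the hypotheses on $w$ in Lemma B.1, with $\gamma>0$,

$$\sum_{t=1}^n\mathbb E\,D[\xi_t^w]\le\frac2\gamma\,I(Y;X^n\mid Z^n). \tag{B1}$$

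*Proof.* Order the letters by independent uniform marks in $[0,1]$. Given that $t$ has mark $u$, its set $R$ of predecessors contains each other letter independently with probability $u$. Write $\mathbb E_u$ for expectation over this set. The chain rule and the independence of the letters give

$$I(Y;X^n\mid Z^n)=\sum_t\int_0^1\mathbb E_u\,I(Y,Z_{-t},X_R;X_t\mid Z_t)\,du.$$

The integrand is nondecreasing in $u$. Retain only $u\ge1-\gamma$ and discard $Z_{-t}$:

$$I(Y;X^n\mid Z^n)\ge\gamma\sum_tI(Y,\widetilde X_{-t};X_t\mid Z_t).$$

Replace each $\widetilde X_s$, $s\ne t$, by $(T_w)_s$, one at a time. Condition on $Y$, $Z_t$, and the other side observations. The output at $s$ is still generated from $S_s$ by its channel. Lemma B.1 with $U=X_t$ shows that the replacement does not increase the information.

The row index at $t$ is independent of $(Y,S^n,(T_w)_{-t})$, and each sign is marginally fair. Hence

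$$I(Y,(T_w)_{-t};X_t\mid Z_t)=\sum_{l\text{ dropped}}p_l\,\mathbb E\psi(\langle r_l,\xi_t^w\rangle)\ge\tfrac12\mathbb E\,D[\xi_t^w].$$

Summation proves (B1). □

### B.3 Moving the probe

Let $g(w)=I(Y;T_w^n)$. Temporarily give letter $t$ its own row $w^{(t)}$. The probe outputs are independent fair signs, so

$$I(Y;T^n)=I(Y;T_{-t})+\mathbb E\psi(\langle w^{(t)},\xi_t\rangle).$$

Neither the first term nor the law of $\xi_t$ depends on $w^{(t)}$. Differentiating and summing over $t$ gives

$$\partial_hg(w)=\sum_t\mathbb E\big[\langle h,\xi_t^w\rangle\operatorname{artanh}\langle w,\xi_t^w\rangle\big]. \tag{B2}$$

Let $p(\tau)$, $0\le\tau\le L$, be the polygon through the probe path. Let $h$ be its velocity on the current segment, and let $A,D$ belong to that segment's view. The set $\{w:ww^\top\preceq\lambda A\}$ is convex, and there are finitely many segments. Thus there are $0<\gamma\le1/2$ and $c<\infty$ such that, throughout the path,

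$$pp^\top\preceq(1-\gamma)^2A,\qquad hh^\top\preceq cD.$$

Choose $\eta>0$ with $e^{2\eta L}\le(1-\gamma)^{-1}$, and put $w(\tau)=e^{\eta\tau}p(\tau)$. Lemma B.2 applies to every $w(\tau)$.

For one term of (B2), write $x=\langle w(\tau),\xi_t\rangle$, $z=\operatorname{artanh}x$, and $y=e^{\eta\tau}\langle h,\xi_t\rangle$. Since $|x|\le1/2$, we have $xz\ge z^2/2$. Consequently

$$(\eta x+y)z\ge\frac\eta2z^2-|yz|\ge-\frac{y^2}{2\eta}\ge-\frac c\eta D[\xi_t].$$

By (B1),

$$\frac{d}{d\tau}g(w(\tau))\ge-\frac{2c}{\eta\gamma}\sum_iI(Y;X_i^n\mid Z_i^n).$$

Integrate and use $g(w(L))=g(0)=0$. This proves Theorem 5 with $C=2cL/(\eta\gamma)$. □

## C PROOF OF THE NOISE LEMMA

Put $\Omega=(Y,S^n)$. The terms of (5) depend only on the laws of $(\Omega,W^n)$ and $(\Omega,W'^n)$, so we may choose their coupling.

We generate the letters in order. At time $t$, let $p$ be the conditional law of $W_t$ given $(\Omega,W_{<t})$. Define $p'$ in the same way for $W'$. Set

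$$e_t=p'-(1-\gamma)p-\gamma m=\big(p'-K'(\cdot\mid S_t)\big)-(1-\gamma)\big(p-K(\cdot\mid S_t)\big).$$

Pinsker's inequality and the chain rule give

$$\sum_t\mathbb E\|e_t\|_1^2\le4\kappa,\qquad \kappa=I(Y;W^n\mid S^n)+I(Y;W'^n\mid S^n). \tag{C1}$$

Draw $W_t$ from $p$. Conditionally independently, draw an instruction $\Theta_t$, which is either "keep" or an output symbol.

- If $\gamma m+e_t\ge0$, choose "keep" with probability $1-\gamma$ and symbol $x$ with probability $\gamma m(x)+e_t(x)$.
- Otherwise choose a symbol with law $p'$.

Set $W'_t=W_t$ on "keep" and $W'_t=\Theta_t$ otherwise. In both cases $W'_t$ has conditional law $p'$, so the coupling has the required marginals.

Let $\pi$ give mass $1-\gamma$ to "keep" and $\gamma m(x)$ to each $x$. The divergence of the conditional law of $\Theta_t$ from $\pi$ is at most $C\|e_t\|_1^2$. In the first case this follows from $\mathrm{KL}\le\chi^2$. In the second, the divergence is bounded and $\|e_t\|_1\ge\gamma\min m$. Summing with (C1) and discarding $S^n$ gives

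$$\mathrm{KL}\big(P_{Y,W^n,\Theta^n}\,\|\,P_{Y,W^n}\times\pi^n\big)\le C\kappa. \tag{C2}$$

Define a reference law $Q$ as follows. Draw $(Y,f(W)^n)$ from its true law. Draw each $W_t$ independently from $m$ conditioned on its encoded value. Draw $\Theta^n$ independently from $\pi^n$, and form $W'^n$ by the same rule as before. By (C2),

$$\mathrm{KL}(P\|Q)\le I(Y;W^n\mid f(W)^n)+C\kappa.$$

Under $Q$, condition on $Y$, $f(W)^n$, the set of kept letters, and $f(W')^n$. The letters $W'_t$ are then independent, each with law $m$ conditioned on $f(W'_t)$. This is also the true conditional law of $W'^n$ given $f(W')^n$. Data processing and the chain rule therefore give

$$\mathrm{KL}(P\|Q)\ge\mathrm{KL}(P_{Y,W'^n}\|Q_{Y,W'^n})\ge I(Y;W'^n\mid f(W')^n).$$

This proves (5). □

## D PROOF OF THE ROBUST SIMULATION

### D.1 Zero tests from a reference register

Put $e(k)=|\zeta^k-1|$. The only roots of unity in $\mathbb Q(i)$ are $\pm1,\pm i$, so $e(k)=e(-k)>0$ for $k\ne0$. Call a nonzero integer $K$ **$k$-good** if $e(K)\le3e(l)$ for all $1\le l\le k$.

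For an integer affine form $\ell$ in the registers and a reference register $K$, define

$$\text{“}\ell=0\text{”}:\ [7e(\ell)\prec e(K)],\qquad\qquad \text{“}\ell\ne0\text{”}:\ [e(K)\prec7e(\ell)].$$

We use two immediate facts.

(T1) If $K\ne0$ and $\ell=0$, the first test is sure and the second is impossible.

(T2) If $K$ is $k$-good and $1\le|\ell|\le k$, the first test is impossible and the second is sure.

### D.2 The routines

The registers are the counters $c_1,c_2$, a clock $N$, a scan index $j$, and references $K_1,K_2$. For each machine state $q$ there are two main control states, $(q,1)$ and $(q,2)$. For $a\in\{1,2\}$, write $b=3-a$.

Each routine below is a path with its own interior states. It consists of the listed tests followed by one shift. The tests thus refer to the values before the shift, whichever way the path is traversed.

| Routine | Ends | Tests | Shift |
|---|---|---|---|
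| R1 | $(q,a)\to(q,a)$ | $j=0$; $K_b\ne0$; $K_b\ne N+1$ | increment $K_b$ |
| R2 | $(q,a)\to(q,a)$ | $j\ne-1$; $j\ne N$; $[e(K_b)\prec3e(j+1)]$ | increment $j$ |
| R3 | $(q,1)\to(q,2)$ | $j=N$ | zero |
| R4 | $(q,2)\to(q',1)$ | $j=0$; $K_1=K_2$; $K_2\ne N+2$; $[e(K_2)\prec3e(N+1)]$; $c_i\ne-1,N,N+1$ for both $i$; the branch condition | update the counter and increment $N$ |

There is one copy of R4 for each branch $q\to q'$ of a machine instruction. Its branch condition is $c_i=0$, $c_i\ne0$, or empty. In R1 and R2, equality and inequality tests use the reference $K_a$. In R3 and R4, each such test is made twice, once with each reference.

The start is $(q_0,1)$ with $c_1=c_2=j=0$ and $N=K_1=K_2=1$. The accepting state is $(q_{\rm acc},1)$.

### D.3 Every machine step has a sure path

Suppose we are at $(q,1)$ with $j=0$ and $0\le c_i\le N-1$. Suppose also that $K_1=K_2$ minimizes $e$ on $\{1,\dots,N\}$. These conditions hold at the start. Proceed as follows.

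1. Use R1, in either direction, to move $K_2$ to a minimizer on $\{1,\dots,N+1\}$.
2. Use R2 to raise $j$ to $N$, and cross R3.
3. Use R2 backward to lower $j$ to zero.
4. Use R1 to move $K_1$ to $K_2$.
5. Take R4 for the correct branch.

In R1 and R2, the reference is $N$-good and each inequality test has $1\le|\ell|\le N$. In R4, both references are $(N+1)$-good and each inequality test has $1\le|\ell|\le N+1$. These tests are sure by (T2), and the equality tests are sure by (T1). Each remaining test $[e(K)\prec3e(l)]$ has $0<e(K)\le e(l)$, so it is sure as well.

The initial conditions now hold with clock $N+1$. Induction proves the accepting case.

### D.4 Possible edges preserve an invariant

We claim that every reachable configuration at a main state $(q,a)$ satisfies

$$\begin{gathered}0\le c_i\le N-1,\qquad 0\le j\le N,\qquad 1\le K_1,K_2\le N+1,\\ K_a\text{ is }N\text{-good},\qquad K_b\text{ is }j\text{-good}.\end{gathered} \tag{D1}$$

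This holds at the start. A walk that leaves a routine through the end where it entered restores the registers. We therefore check complete traversals in both directions. Every reference used is nonzero, so (T1) shows that a possible inequality test asserts a true inequality.

*R1.* By (T2), $j=0$. The lower of the two values of $K_b$ lies in $[0,N+1]$, and the tests exclude both endpoints. Both values are thus in range, and $0$-goodness imposes no further condition.

*R2.* The lower value of $j$ lies in $[-1,N]$, and the tests exclude both endpoints. Going forward, the comparison extends the goodness of $K_b$ from $j$ to $j+1$. Going backward only weakens that requirement.

*R3.* The test with the $N$-good reference forces $j=N$. Both references are then $N$-good, so (D1) holds at either end.

*R4 forward.* The reference $K_2$ is $N$-good, and all equality tests have $|\ell|\le N$. Hence $j=0$, $K_1=K_2$, and the branch condition is true. The comparison makes $K_1$ an $(N+1)$-good reference. The new counters lie in $[0,N]$.

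*R4 backward.* Write the current clock as $N+1$. The earlier counters lie in $[-1,N+1]$. The inequality tests place them in $[0,N-1]$ and give $K_2\le N+1$. The reference $K_1$ is $(N+1)$-good, and all equality tests have $|\ell|\le N+1$. Hence $j=0$, $K_1=K_2$, and the branch condition is true. In particular, $K_2$ is $N$-good.

This proves (D1). It also shows that each traversal either fixes $(q,c_1,c_2,N)$ or performs a true machine step, forward or backward.

Suppose the machine rejects with final clock $N_*$. By determinism, the property "the run from this configuration rejects with clock $N_*$" is preserved in both directions. Every reachable main configuration therefore has $N\le N_*$, and none is accepting. By (D1) there are finitely many of them. Each is attached to finitely many interior configurations of routines. This proves Proposition 7. □

## E PROOF OF THE MAIN THEOREM

### E.1 Four colors for the control graph

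Take the system of Proposition 7 and make three changes.

1. Attach a new start state of degree one by a zero shift.
2. Replace each state of degree above three by a path of copies joined by zero shifts, so that all degrees are at most three.
3. Replace every edge by a path of six edges, one carrying its operation and five carrying zero shifts.

The conclusions of Proposition 7 are unchanged. If the accepting state was split, designate any of its copies.

At each state present before step 3, give the incident edges distinct colors from $\{1,2,3\}$. Use color 2 at the start. If a six-edge path has end colors $a,b$, color it $a,4,c,c',4,b$. Here $c,c'\in\{1,2,3\}$ are chosen with $c\ne a$ and $c'\notin\{b,c\}$.

The graph is simple. Two edges of one color neither meet nor are joined by an edge. In addition, neither the start nor its neighbor meets an edge of color 1.

### E.2 Tests as ellipsoids

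Let $\Lambda\subset\mathbb Z^r$ be a finite set containing the exponents of all monomials in the tests. Enlarge it so that $2|\Lambda|$ is a square. Identify $\mathbb C$ with $\mathbb R^2$ and put

$$z(\nu)=\big(\zeta^{\langle\lambda,\nu\rangle}\big)_{\lambda\in\Lambda},\qquad u(\nu)=\frac{(z(\nu),z(\nu))}{\sqrt{2|\Lambda|}}.$$

This is a rational unit vector. Each control edge $e$ acts on it by a rational orthogonal matrix $O_e$, with $O_e=I$ for tests.

For a test $[a\prec b]$, there are rational positive semidefinite forms with $Q_a[u(\nu)]=a^2$ and $Q_b[u(\nu)]=b^2$. Take $Q_a$ on the first copy of $z$ and $Q_b$ on the second. Choose rational $\kappa>0$ with $\kappa\|Q_a\|,\kappa\|Q_b\|\le1/2$, and set

$$M_e=I-\kappa Q_a+\kappa Q_b.$$

On $[0,1/2]$ we have $(1-x)^{-1}\le1+2x$ and $(1+x)^{-1}\le1-2x/3$. Therefore

$$M_e^{-1}[u]\le1+2\kappa a^2-\tfrac23\kappa b^2,\qquad M_e[u]=1-\kappa a^2+\kappa b^2.$$

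For shifts, set $M_e=2I$. In all cases,

$$e\text{ sure}\ \Longrightarrow\ M_e^{-1}[u]<1,\qquad e\text{ impossible}\ \Longrightarrow\ M_e[u]<1. \tag{E1}$$

### E.3 The source

Let $\mathbb R^d$ be the direct sum of one copy of $\mathbb R^{4|\Lambda|}$ for each control state. Write $x_q$ for the component of $x$ at state $q$. Represent a configuration $(q,\nu)$ by the unit vector $\varphi$ with component $u(\nu)$ at $q$ and zero elsewhere. Let $\varphi_0$ represent the start. For each color $i$, define

$$G_i^\pm[x]=\frac12\sum_{e=(p,q)\text{ of color }i}M_e\big[x_p\pm O_e^\top x_q\big]. \tag{E2}$$

Add $2\|x_{\rm acc}\|^2$ to $G_1^-$. By the parallelogram identity, edge $e$ contributes $M_e[x_p]+M_e[O_e^\top x_q]$ to $G_i^++G_i^-$.

Rational elimination writes each form as $\sum_lc_lr_lr_l^\top$, with rational $c_l>0$ and rational rows satisfying $\|r_l\|_1=1/2$. Linear view $i$ uses these rows with probabilities $\varepsilon^2c_l$. It keeps the rows of $G_i^+$ and drops those of $G_i^-$. Choose rational $0<\varepsilon\le1/(8d)$ so that these probabilities total at most $1/2$ in each view.

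Put $w_0=\varepsilon\varphi_0$. Give view 1 one more dropped row, $2w_0$, with probability $1/8$. Assign all remaining probability to zero rows. In the notation of (3),

$$D_i=\varepsilon^2G_i^-+\tfrac12\mathbf 1_{\{i=1\}}w_0w_0^\top,\qquad A_i=\varepsilon^2G_i^++D_i. \tag{E3}$$

Draw $S$ uniformly from $\{\pm1\}^d$. Generate $X_1,\dots,X_4$ and $T=T_{w_0}$ independently given $S$. Let $R$ be an independent fair sign, and put

$$X_5=R,\qquad X_6=RT,\qquad X_7=(S,X_1,\dots,X_6).$$

Take $Z_5,Z_6$ constant, $Z_7=S$, and $J=\{5,6\}$. The law is rational and computable from the machine.

### E.4 The upper bounds

Let $Y$ be any task. Since $R^n$ is independent of $(S^n,T^n)$,

$$\Delta=I(Y;T^n)+I(Y;R^n\mid T^n)\le I(Y;T^n)+I(Y;R^n\mid S^n,T^n)\le I(Y;T^n)+\delta_7. \tag{E4}$$

Fix $0<\gamma\le1/2$. For $i\le4$, let $\widehat X_i$ be a fresh version of view $i$ with all rows multiplied by $1-\gamma$. Let $\widehat T$ be a fresh probe with row $w_0/(1-\gamma)$. Apply Lemma 6 to $(W,W')=(X_i,\widehat X_i)$, and to $(\widehat T,T)$ with a constant encoder. Both $I(Y;X_i^n\mid S^n)$ and $I(Y;T^n\mid S^n)$ are at most $\delta_7$, so

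$$I(Y;\widehat X_i^n\mid\widehat Z_i^n)\le\delta_i+C_\gamma\delta_7,\qquad I(Y;T^n)\le I(Y;\widehat T^n)+C_\gamma\delta_7. \tag{E5}$$

*Part (a).* Take $\gamma=1/4$. With probability $8^{-n}$, independently of $(Y,S^n)$, every letter of $\widehat X_1$ uses the extra dropped row $\frac32w_0$. This event is determined by $\widehat Z_1^n$. The probe $\widehat T$ has row $\frac43w_0$, so it is a degraded version of the probe with row $\frac32w_0$. Hence

$$I(Y;\widehat T^n)\le8^nI(Y;\widehat X_1^n\mid\widehat Z_1^n).$$

Together with (E4) and (E5), this proves (a).

*Part (b).* Take a sure path $\varphi_0,\dots,\varphi_{L-1}$ ending at the accepting state. We show that $\varepsilon\varphi_0,\dots,\varepsilon\varphi_{L-1},0$ is a probe path.

Consider a step over $e=(p,q)$ of color $i$. Its two vectors have components $u$ at $p$ and $O_eu$ at $q$. Cauchy–Schwarz gives

$$\langle u,x_p\rangle^2\le M_e^{-1}[u]\,M_e[x_p],\qquad \langle O_eu,x_q\rangle^2\le M_e^{-1}[u]\,M_e[O_e^\top x_q].$$

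By (E1), both vectors are interior to view $i$ after multiplication by $\varepsilon$. Their difference pairs with $x$ to give $\pm\langle u,x_p-O_e^\top x_q\rangle$. This vanishes on $\ker D_i$, so the difference lies in the range of $D_i$. The term $2\|x_{\rm acc}\|^2$ makes the last step, to zero, valid for view 1.

Divide the whole path by $1-\gamma$. Its vectors have $\ell_1$ norm at most $1/4$. It involves finitely many strict inequalities, so for small $\gamma$ it is a probe path for the views $\widehat X_i$. Theorem 5 and (E5) give

$$I(Y;T^n)\le C(\delta_1+\delta_2+\delta_3+\delta_4+\delta_7), \tag{E6}$$

with $C$ independent of $n$ and $Y$. With (E4), this proves (b).

### E.5 The rejecting witness

Suppose the machine rejects. Let $\mathcal V$ and $\mathcal E$ be the vertices and edges of the finite component of the start under possible edges. Sums below run over configurations, each represented by its vector. For even $n$, define

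$$F=\sum_{\varphi\in\mathcal V}\varphi^{\otimes n}+\sum_{\{\varphi,\varphi'\}\in\mathcal E}\Big[(\varphi+\varphi')^{\otimes n}-\varphi^{\otimes n}-\varphi'^{\otimes n}\Big]. \tag{E7}$$

A bracket vanishes under any projection that kills one of its two vectors.

Let $Y=\pm1$ depend only on $S^n$, with

$$\mathbb E[Y\mid S^n]=\theta\,\langle F,S_1\otimes\cdots\otimes S_n\rangle,\qquad \theta^{-1}=2(|\mathcal V|+3|\mathcal E|)(2\sqrt d)^n.$$

This task is balanced, and its posteriors lie in $[1/4,3/4]$. It has $\delta_5=\delta_6=\delta_7=0$ and $\Delta=I(Y;T^n)$.

For any letterwise observation $W$, independence of the letters gives

$$\mathbb E[Y\mid W^n]=\theta\Big\langle F,\bigotimes_t\mathbb E[S_t\mid W_t]\Big\rangle. \tag{E8}$$

An output $(l,\sigma)$ has conditional mean $\mathbb E[S\mid l,\sigma]=\sigma r_l$. If the sign is deleted, the conditional mean is zero.

*Joint loss.* The row $w_0$ is supported at one control state, so all brackets vanish against $w_0^{\otimes n}$. Since $n$ is even,

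$$\langle F,w_0^{\otimes n}\rangle=\varepsilon^n\sum_{\varphi\in\mathcal V}\langle\varphi,\varphi_0\rangle^n\ge\varepsilon^n.$$

Thus

$$\Delta=\psi\big(\theta\langle F,w_0^{\otimes n}\rangle\big)\ge\tfrac12\theta^2\varepsilon^{2n}. \tag{E9}$$

*Local losses.* Fix $i\le4$. The rows of view $i$ are supported on the states that meet an edge of color $i$, together with the start and accepting states when $i=1$. Project $F$ onto these states. No vertex of $\mathcal V$ is accepting. By Section E.1, only brackets of color $i$ survive. The configuration edges of this color form a matching, so the projection equals

$$\sum_{\{\varphi,\varphi'\}\in\mathcal E\text{ of color }i}(\varphi+\varphi')^{\otimes n}+\sum_{\varphi\text{ unmatched}}\varphi^{\otimes n}. \tag{E10}$$

The second sum includes only vertices at the retained states.

Each vector $\varphi+\varphi'$ in the first sum lies in $\ker D_i$, by (E2) and (E3). It is therefore orthogonal to every dropped row. Its contribution to (E8) is the same for $X_i^n$ and $Z_i^n$.

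An unmatched vertex either faces an impossible test of color $i$, or lies at the start state with $i=1$. In the first case, (E1) gives $A_i[\varphi]<\varepsilon^2$. In the second, $A_1[\varphi]\le\varepsilon^2/2$. Since $\mathcal V$ is finite, one $\rho\in(0,1)$ satisfies $A_i[\varphi]\le\rho\varepsilon^2$ in all cases.

For $W=X_i$, the contribution of such a vertex to (E8) has squared $L^2$ norm $\theta^2A_i[\varphi]^n$. Subtracting its conditional expectation given $Z_i^n$ cannot increase that norm. Hence

$$\mathbb E\big(\mathbb E[Y\mid X_i^n]-\mathbb E[Y\mid Z_i^n]\big)^2\le\theta^2|\mathcal V|^2\rho^n\varepsilon^{2n}.$$

The divergence between signs with means $x$ and $y$ is at most $(x-y)^2/(1-y^2)$, and here $|y|\le1/2$. Summing over the four views and using (E9) gives

$$\delta\le\tfrac{32}{3}|\mathcal V|^2\rho^n\,\Delta. \tag{E11}$$

This proves exponential growth of $C_n$. For odd lengths, ignore one letter.

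For (2), use this task at an even length $n_0$. By (E9), its joint loss is at least $c_1e^{-c_2n_0}$ for fixed positive $c_1,c_2$. Given large $n$, take $n_0=(\log n)/(4c_2)+O(1)$ and use $\lfloor n/n_0\rfloor$ independent copies. Their joint loss is at least $\sqrt n$. By (E11), their ratio $\delta/\Delta$ is at most $n^{-2\beta}$ for some fixed $0<\beta\le1/2$. Thin the label as in Appendix A until $\Delta=n^\beta$. This proves (c) and completes Theorem 3.

For Corollary 4, take the five pairs $(X_i,Z_i)$ with $i\in\{1,2,3,4,7\}$ and the bit $T$. In the accepting case, (E6) proves the implication. In the rejecting case, the tasks just constructed have $I(Y;T^n)=\Delta\to\infty$ and $\delta\to0$. □
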